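# When Is a Symmetric Cost Appropriate for Modal Estimation?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Modal (MAP) estimation is studied in a fixed model: an injective linear measurement, Gaussian noise, and a bounded, positive, continuous prior. The costs considered are sums of symmetric bowl-shaped functions of the error that grow at most exponentially and ignore no direction. For a convex Lipschitz regularizer such as total variation, it is shown in every dimension that no such cost is minimized by the mode for almost all data, unless the regularizer is affine. If the cost is convex or the posterior modes are unique, then optimality of the mode forces a Gaussian prior in three further cases. These are arbitrary scalar priors, Markov random fields whose filter potentials have second derivatives vanishing at infinity, and independent coefficients observed in white noise with a cost depending on distance. The corresponding statement for mean estimation is false: for a certain non-Gaussian log-concave scalar prior, the posterior mean always minimizes the expected fifth power of the absolute error.

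Variational methods for image restoration return the mode of a posterior distribution. Their output is then scored by a function of the error, such as squared error, absolute error, or the number of pixels wrong by more than a tolerance. Sher [Sher86] called a cost *appropriate* for an estimation technique when the technique minimizes its expectation. He showed that the 0-1 cost is the only nontrivial cost appropriate for the mode.

That argument tests the technique on all posteriors, including those concentrated on two or three states. A restoration algorithm meets only the posteriors produced by its own prior and noise. It could therefore still be optimal for some way of scoring errors that suits its model. This paper shows that for the usual non-Gaussian priors of low-level vision no symmetric bowl-shaped score does this.

## 1. Previous Work

The center of a symmetric unimodal posterior minimizes every symmetric bowl-shaped cost [Anderson55] [Sherman58]. Under Gaussian noise, only Gaussian priors make all posteriors symmetric [Letac18] [Barnes23]. This does not settle the question here, since optimality for one cost is much weaker than symmetry.

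For continuous states the mode is often justified as a limit of cost minimizing estimates, which requires assumptions [Bassett19]. Over large classes of densities no cost yields the mode [Heinrich14].

For a fixed model with a convex Lipschitz regularizer, Burger and Lucka [Burger14] showed that the mode minimizes a cost built from the Bregman distance of the regularizer. See also [Pereyra16] [Darbon20]. That cost is not a function of the error alone. Theorem 1 shows that for injective measurements it cannot be replaced by a symmetric bowl-shaped one.

The posterior mean is a mode for a generally different prior [Gribonval11]. Pairs of priors that match the two estimates asymptotically are studied in [Okudo23].

The closest rigidity results I know say that a linear posterior median forces a scalar prior to be Gaussian [Letac18] [Barnes23]. There the estimator is prescribed, so the prior satisfies a linear convolution equation. Here the estimator depends on the prior and the equation is nonlinear.

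Letac, Mattner and Piccioni also conjectured that only the normal law has its mean equal to its median under all exponential tilts [Letac18]. Theorem 2 shows that this statement becomes false when absolute error is replaced by its fifth power.

## 2. Terminology

The state is $x\in\mathbb R^n$. The data are $y=Hx+\text{noise}$, where $H$ is an injective matrix and the noise is centered Gaussian with positive definite covariance $\Gamma$.

The prior density $\pi$ is bounded, positive and continuous. It need not be integrable. I call it *Gaussian* if $\log\pi$ is a polynomial of degree at most two. The posterior is proportional to
$$p_\theta(x)=e^{\theta\cdot x-V(x)},\qquad \theta=H^T\Gamma^{-1}y,\qquad V(x)=\tfrac12x^TH^T\Gamma^{-1}Hx-\log\pi(x).\tag{1}$$
Thus $\theta$ ranges over $\mathbb R^n$, and $V(x)\ge q|x|^2-C$ for some $q>0$. A *mode* is a global maximizer of $p_\theta$. The letters $c,C$ denote positive constants, and $B_R$ is the ball of radius $R$ about the origin.

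A *bowl* is an even function $\mathbb R^n\to[0,\infty)$ with convex sublevel sets. A *symmetric cost* charges $f(s-x)$ for the estimate $s$, where:

- $f$ is a finite sum of bowls;
- $f(u)\le Ce^{C|u|}$;
- there is no direction $e$ with $e\cdot Df=0$, where $Df$ is the distributional gradient.

Examples are positive powers of norms, Huber costs, truncated quadratics, and $\sum_i1\{|u_i|>\varepsilon\}$. The last condition excludes the exact 0-1 cost, under which all estimates of a continuous state tie.

A convex set has perimeter at most $CR^{n-1}$ inside $B_R$. So by the coarea formula $Df$ is an odd vector measure with $|Df|(B_R)\le Ce^{CR}$.

For a function $U$, a point $m$ and a slope $p$, write
$$D_U(u)=U(m+u)-U(m)-p\cdot u.$$
The slope is always a subgradient of $U$ at $m$, or the gradient if $U$ is differentiable there.

## 3. Extra Cost in a Fixed Model

Up to normalization, the expected posterior cost of $s$ is
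$$\mathcal C_\theta(s)=\int f(u)\,p_\theta(s+u)\,du.$$
The cost $f$ is *appropriate for modal estimation* in the model if a mode minimizes $\mathcal C_\theta$ for Lebesgue almost every $\theta$. Otherwise modal estimation incurs extra cost on a set of data of positive measure.

**Theorem 1.** *In the model of section 2, let $f$ be a symmetric cost. Assume that $f$ is convex or that every posterior has a unique mode. Assume also one of the following.*

*(a) $-\log\pi$ is a convex Lipschitz function plus a positive semidefinite quadratic form. (Modes are then automatically unique.)*

*(b) $-\log\pi$ is a finite sum $\sum_i\varphi_i(w_i\cdot x)$ plus a positive semidefinite quadratic form. Each $\varphi_i$ is continuous, is $C^2$ outside a bounded set, and has $\varphi_i''(t)\to0$ as $|t|\to\infty$.*

*(c) $n=1$.*

*(d) $H=I$, $\Gamma=\sigma^2I$, the prior is a product in some orthonormal basis, and $f(u)$ depends only on $|u|$.*

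*Then $f$ is appropriate for modal estimation if and only if $\pi$ is Gaussian.*

Case (a) contains total variation, Huber regularizers and all norms. Case (b) contains Markov random fields with potentials such as $|t|^\alpha$ for $0<\alpha<2$, $\log(1+t^2)$ and $\min(t^2,1)$. The cost may be chosen with full knowledge of the model.

**Theorem 2.** *There is a non-Gaussian, integrable, log-concave $C^2$ prior on $\mathbb R$ with the following property. When $y=x+\text{noise}$ and the noise is Gaussian of variance 2, the posterior mean minimizes the expected value of $|s-x|^5$ for every $y$.*

## 4. Mode Estimation

A Gaussian prior gives Gaussian posteriors, whose centers minimize the expectation of every bowl [Anderson55]. The rest of this section proves the converse. The tools are familiar from elliptic equations: barriers, dimension reduction, and a localized $L^2$ estimate.

### 4.1. An Appropriate Cost Gives an Equation

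**Lemma 1.** *Suppose $f$ is appropriate for modal estimation, and that $f$ is convex or modes are unique. Then $V$ is convex, and for every $m$ and every subgradient at $m$,*
$$\int e^{-D_V(u)}\,Df(du)=0.\tag{2}$$

*Proof.* Every mode at $\theta$ is a subgradient of the finite convex function $V^*(\theta)=\max_x(\theta\cdot x-V(x))$. Hence on a set $G$ of full measure, $V^*$ is differentiable and $\nabla V^*(\theta)$ is both the mode and a minimizer of $\mathcal C_\theta$. The function $\mathcal C_\theta(s)$ is jointly continuous. So at any $\theta$, each limit of $\nabla V^*$ along $G$ is a mode and a minimizer. Such limits exist because $\nabla V^*$ is locally bounded.

If $f$ is convex, then $\mathcal C_\theta$ is strictly convex. Otherwise, since $p_\theta>0$, the function $f$ would be affine on all lines in some direction, and being nonnegative it would be constant on them. Thus $\nabla V^*$ has a single limit along $G$ at each point. So $V^*$ is $C^1$ and modes are unique.

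In both cases, then, every posterior has a unique mode, and this mode minimizes the expected cost.

Since $V$ is continuous and superlinear, its convex envelope at $x$ equals $\sum a_jV(x_j)$ for some finite convex combination $x=\sum a_jx_j$ with all $a_j>0$. If $\theta$ is a subgradient of the envelope at $x$, each $x_j$ is a mode at $\theta$. So all $x_j$ equal $x$, and $V$ is convex.

Now $m$ is the mode at every $\theta\in\partial V(m)$. Integration by parts, after mollifying $p_\theta$, gives $\nabla\mathcal C_\theta(s)=-\int p_\theta(s+u)Df(du)$. Setting $s=m$ gives equation 2. ∎

Equation 2 is preserved by translating $V$, by adding an affine function to $V$, and by applying one invertible linear change of variables to both $V$ and $f$.

It also passes to limits. Suppose convex functions $U_k$ converge locally uniformly to $U$, and let $p\in\partial U(m)$. The minimizer $m_k$ of $U_k(x)-p\cdot x+\frac12|x-m|^2$ tends to $m$. The slope $p_k=p+m-m_k$ lies in $\partial U_k(m_k)$ and tends to $p$. For these choices
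$$D_{U_k}\to D_U\quad\text{locally uniformly.}\tag{3}$$
So only domination needs to be checked.

### 4.2. The Averaged Cost Increases in Every Direction

For a unit vector $e$, write $u=ze+u'$ with $u'\perp e$, and put
$$f_e(z)=\int f(ze+u')e^{-|u'|^2/2}\,du'.$$

**Lemma 2.** *The function $f_e$ is even and grows at most exponentially. On $(0,\infty)$ it is nondecreasing and nonconstant. The image of the measure $e^{-|u'|^2/2}\,e\cdot Df$ under $u\mapsto z$ is $df_e$.*

*Proof.* The first statement is clear, and the last is integration by parts.

Each bowl equals $\int_0^\infty(1-1_{\Omega_t})\,dt$, where the $\Omega_t$ are its sublevel sets. Let $q_t(z)$ be the Gaussian measure of the slice $\{u':ze+u'\in\Omega_t\}$. Marginals of log-concave functions are log-concave [Prekopa73]. So $q_t$ is even and log-concave, hence nonincreasing on $(0,\infty)$. This shows that $f_e$ is nondecreasing there.

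Suppose $f_e$ is constant on $(0,\infty)$. Then so is $q_t$, for each bowl and almost every $t$. If that constant is zero, $\Omega_t$ is a null set. If it is positive, all the slices meet one fixed ball. Then $\pm e$ are recession directions of the closure of $\Omega_t$, so $\Omega_t$ is a cylinder in direction $e$ up to a null set. It follows that $e\cdot Df=0$, which was excluded. ∎

### 4.3. On the Line, Bounded Slopes Are Constant

In one dimension equation 2 has the form
$$\int_{(0,\infty)}\big(e^{-D_U(u)}-e^{-D_U(-u)}\big)\,\nu(du)=0,\tag{4}$$
where $\nu$ is a nonzero positive measure. The left side increases strictly with the slope $p$. So a convex solution has only one subgradient at each point, and is $C^1$.

In any dimension I use the identity
$$e^{-D_U(-u)}-e^{-D_U(u)}=w\,\big(D_U(u)-D_U(-u)\big),\qquad w=\int_0^1e^{-aD_U(u)-(1-a)D_U(-u)}\,da.\tag{5}$$

**Lemma 3.** *Let $\nu$ have all exponential moments. If $U\in C^1(\mathbb R)$ has a bounded derivative and satisfies equation 4 at every $m$, then $U$ is affine.*

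*Proof.* Let $g=U'$ and $|g|\le L$. Then $e^{-2Lu}\le w(m,u)\le e^{2Lu}$. Keeping this $w$ fixed, define the linear operator
$$T\phi(m)=\int w(m,u)\int_{-u}^u\big(\phi(m+t)-\phi(m)\big)\,dt\;\nu(du).$$
Equations 4 and 5 say that $Tg=0$.

Take $\phi(x)=(1+x^2)^{1/4}$ and let $|m|$ be large. For $u\le|m|/2$ the inner integral is at most $-c|m|^{-3/2}u^3$. For larger $u$ it is at most $u^2$. Hence for some $R$,
$$T\phi(m)\le-c|m|^{-3/2}+Ce^{-|m|}<0\qquad\text{when }|m|>R.$$

For $\varepsilon>0$ the function $g-\varepsilon\phi$ has a global maximum. There $T(g-\varepsilon\phi)\le0$, so $T\phi\ge0$, and the maximum lies in $[-R,R]$. Letting $\varepsilon\to0$ shows that $g$ attains its supremum.

Choose $r>0$ with $\nu([r,\infty))>0$. At any maximum point $m$ of $g$, the equation $Tg(m)=0$ makes $g$ constant on $[m-r,m+r]$. So $g$ is constant. ∎

### 4.4. On the Line, Solutions Are Quadratic

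**Proposition 4.** *Suppose $\int e^{-Ku}\nu(du)<\infty$ for some $K$. Let $U:\mathbb R\to\mathbb R$ be convex with $U(x)\ge qx^2-C$, where $q>0$. If $U$ satisfies equation 4 for all points and subgradients, then $U$ is quadratic.*

*Proof.* The function $h=U'$ is continuous and nondecreasing. Let $\ell$ be its chord over $[-R,R]$, and let $\lambda=\lambda_R$ be the slope of $\ell$. For large $R$, convexity gives
$$\lambda\ge\frac{U(R)+U(-R)-2U(0)}{2R^2}\ge\lambda_0:=q/2.$$
Put $G=(h-\ell)/\lambda$. I claim that
$$|G|\le N+1\quad\text{on }[-R,R],\tag{6}$$
where $N$ is a large constant depending only on $\nu$ and $\lambda_0$. By reflection it suffices to prove the lower bound.

Suppose $G<-N-1$ somewhere in $[-R,R]$. On the interval $I=[-R,R+N]$ put
$$\chi(x)=\tfrac12\big(e^{-R-x}+e^{x-R-N}\big),$$
so that $0<\chi\le1$ and $|\chi'|\le\frac12$. Let $m$ minimize $G-\chi$ on $I$.

The function $G(x)+x$ is nondecreasing and $G(\pm R)=0$. So $G-\chi\ge-N-1$ within distance $N$ of either end of $I$. Hence the distance $a$ from $m$ to the nearer end exceeds $N$.

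For $|u|\le a$ define
$$\Phi(u)=\int_0^u\big(t+\chi(m+t)-\chi(m)\big)\,dt.$$
Minimality gives $h(m+t)-h(m)\ge\lambda\Phi'(t)$ for $|t|\le a$. So for $0<u\le a$,
$$D_U(u)\ge\lambda\Phi(u),\qquad D_U(-u)\le\lambda\Phi(-u).$$
In the same range $u^2/4\le\Phi(u)\le3u^2/4$, and
$$\Phi(u)-\Phi(-u)=2\chi(m)(\sinh u-u)\ge e^{-a}u^3/6.$$
For $u>a$, convexity gives $D_U(u)\ge(u/a)D_U(a)\ge\lambda au/4$. Equation 4 therefore implies
$$\int_{(0,a]}\big(e^{-\lambda\Phi(-u)}-e^{-\lambda\Phi(u)}\big)\,d\nu\le\int_{(a,\infty)}e^{-\lambda au/4}\,d\nu.\tag{7}$$

Fix $r$ with $\nu((0,r])>0$, and take $N\ge\max(4r,8K/\lambda_0)$. The integrand on the left of equation 7 is nonnegative, and the interval $(0,r]$ contributes at least $ce^{-a-3\lambda r^2/4}$. The right side is at most $Ce^{-\lambda a^2/8}$. Thus
$$c/C\le e^{a-\lambda_0a^2/16},$$
with $c,C$ depending only on $\nu$ and $\lambda_0$. This is false when $N$ is large, which proves equation 6.

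It follows that
$$|h(x)-h(0)-\lambda_Rx|\le2(N+1)\lambda_R\quad\text{on }[-R,R].$$
Taking $x=2N+3$ shows that $\lambda_R$ is bounded. Let $\lambda>0$ be a limit point of $\lambda_R$ as $R\to\infty$. Then $U(x)-\lambda x^2/2$ has a bounded derivative. It satisfies equation 4 with the measure $e^{-\lambda u^2/2}\nu(du)$, so it is affine by Lemma 3. ∎

### 4.5. In Every Dimension, Convex Lipschitz Solutions Are Affine

In several dimensions equation 2 is a system, and the comparison argument above does not apply. I instead show that a solution flattens at infinity, fast enough for the linearized equation to govern its large-scale shape.

Call an $\mathbb R^d$-valued measure $\beta$ on $\mathbb R^d$ *outward* if:

- $\beta$ is odd, and $|\beta|$ has all exponential moments;
- for each unit vector $e$, the image $\beta_e$ of $e\cdot\beta$ under $u\mapsto e\cdot u$ is positive and nonzero on $(0,\infty)$.

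By Lemma 2, the measure $e^{-|u|^2/2}Df$ is outward. If $P$ is an orthogonal projection and $\beta$ is outward, then the image of $P\beta$ under $u\mapsto Pu$ is outward on the range of $P$.

**Proposition 5.** *Let $\beta$ be outward, and let $J:\mathbb R^d\to\mathbb R$ be convex and Lipschitz. If*
$$\int e^{-D_J(u)}\,\beta(du)=0\tag{8}$$
*for all points and subgradients, then $J$ is affine.*

*Proof.* The case $d=1$ is Lemma 3. Let $d\ge2$ and assume the result in dimension $d-1$. Normalize $J(0)=0$, let $L$ be a Lipschitz constant, and put $\rho=|\beta|$.

The recession function $J_\infty(v)=\lim_{R\to\infty}J(Rv)/R$ exists locally uniformly, and
$$-J_\infty(-v)\le J(x+v)-J(x)\le J_\infty(v).\tag{9}$$
Define
$$S(m,u)=J(m+u)+J(m-u)-2J(m),$$
so that $0\le S\le2L|u|$. For a Lipschitz function $\phi$ define, for almost every $m$,
$$A[\phi](m,u)=\phi(m+u)-\phi(m-u)-2u\cdot\nabla\phi(m),\qquad \mathcal L\phi(m)=\int A[\phi](m,u)\,\beta(du).$$

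Here $S=D_J(u)+D_J(-u)$ and $A[J]=D_J(u)-D_J(-u)$, with $D_J\ge0$. So $|A[J]|\le S$, and $0\le1-w\le S$ in equation 5. Since $\beta$ is odd, equation 8 gives $\int wA[J]\,d\beta=0$. Therefore
$$|\mathcal LJ(m)|\le\int S\,|A[J]|\,d\rho\le\sigma(m)\tau(m),\tag{10}$$
where $\sigma^2=\int S^2d\rho$ and $\tau^2=\int A[J]^2d\rho$. Both $\sigma$ and $\tau$ are bounded.

**Step 1: $J$ flattens at infinity.** Let $|m_k|\to\infty$. Along a subsequence, $m_k/|m_k|\to e$ and $J(m_k+\cdot)-J(m_k)\to\tilde J$ locally uniformly. The limit satisfies equation 8, by equation 3 and the bound $e^{-D}\le1$.

Fix $x$ and $t>0$, and put $x_k=m_k+x$. Convexity along the ray through $x_k$ gives
$$J\big(x_k+tx_k/|x_k|\big)-J(x_k)\ge tJ(x_k)/|x_k|\longrightarrow tJ_\infty(e).$$
Together with equation 9, this gives $\tilde J(x+te)-\tilde J(x)=tJ_\infty(e)$.

So $\tilde J$ is a linear function plus a convex Lipschitz function on $e^\perp$. The latter satisfies equation 8 for the projected measure, so it is affine by induction. Hence $S(m,u)\to0$ as $|m|\to\infty$, for each $u$. By dominated convergence, $\sigma(m)\to0$.

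On a line parallel to $u$, the integral of $S(\cdot,u)$ equals $|u|^2$ times the total increase in the slope of $J$. This is at most $2L|u|^2$. Thus
$$\int_{B_R}S(m,u)\,dm\le C|u|^2R^{d-1}.$$
Since $S\to0$ at infinity and $d\ge2$, the quantity $R^{1-d}\int_{B_R}S^2\,dm$ tends to zero for each $u$. It is also at most $C|u|^3$. Dominated convergence gives
$$\int_{B_R}\int(1+|u|^2)\,S^2\,d\rho\,dm=o(R^{d-1}).\tag{11}$$

**Step 2: $\mathcal L$ controls $A$.** Let $\|\cdot\|$ be the norm of $L^2(dm\times d\rho)$. I claim that for compactly supported Lipschitz $\phi$,
$$\|A[\phi]\|\le C\|\mathcal L\phi\|_{L^2(dm)}.\tag{12}$$
The Fourier multiplier of $A[\cdot](\cdot,u)$ is $-2i(\xi\cdot u-\sin\xi\cdot u)$. Write $\xi=ke$ with $k>0$ and $|e|=1$. The $L^2(\rho)$ norm of this multiplier is at most $C\min(k^3,k)$.

On the other hand,
$$e\cdot\int(\xi\cdot u-\sin\xi\cdot u)\,\beta(du)=2\int_{(0,\infty)}(kz-\sin kz)\,\beta_e(dz)>0.$$
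Divide this by $\min(k^3,k)$. The quotient is continuous in $(k,e)$. As $k\to0$ and as $k\to\infty$, it converges uniformly in $e$ to
$$\tfrac16\int(e\cdot u)^3\,e\cdot\beta(du)\qquad\text{and}\qquad\int(e\cdot u)\,e\cdot\beta(du)\tag{13}$$
respectively. Both limits are positive and continuous in $e$. So the quotient has a positive lower bound, and Plancherel's theorem gives equation 12.

**Step 3: localization.** Fix a smooth function $0\le\eta_0\le1$ that equals 1 on $1\le|x|\le2$ and is supported in $\frac12\le|x|\le4$. For $R\ge1$ put $\eta(x)=\eta_0(x/R)$ and $E=A[\eta J]-\eta A[J]$. Let subscripts $\pm$ denote evaluation at $m\pm u$. Expanding the product gives
$$E=(u\cdot\nabla\eta)\,S+\tfrac12(\eta_++\eta_--2\eta)(J_+-J_-)+\tfrac12A[\eta]\,(J_++J_-).$$

The first term is supported in $|m|\le4R$ and is at most $C|u|S/R$ in size. The other two vanish unless $|m|\le4R+|u|$. On that set they are at most $C(1+|u|)^4R^{-2}$, by Taylor's theorem and $|J(x)|\le L|x|$. So equation 11 gives
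$$\|E\|^2=o(R^{d-3})+O(R^{d-4})=o(R^{d-3}).$$

Apply equation 12 to $\eta J$, and then use equation 10:
$$\|\eta A[J]\|\le C\|\eta\,\mathcal LJ\|_{L^2}+C\|E\|\le C\Big(\sup_{|m|\ge R/2}\sigma(m)\Big)\|\eta A[J]\|+C\|E\|.$$
By step 1, the first term on the right can be absorbed when $R$ is large. Hence $\int_{R\le|m|\le2R}\tau^2\,dm=o(R^{d-3})$.

Equations 10 and 11 and the Cauchy–Schwarz inequality now give $\int_{R\le|m|\le2R}|\mathcal LJ|\,dm=o(R^{d-2})$. Summing over dyadic annuli, and using $d\ge2$,
$$\int_{B_R}|m|\,|\mathcal LJ(m)|\,dm=o(R^{d-1}).\tag{14}$$

**Step 4: the recession function is odd.** Define the vector differential operator
$$M\zeta=\tfrac13\int(u\cdot\nabla)^3\zeta\;\beta(du).$$
Let $\zeta$ be smooth, compactly supported and odd, and put $\zeta_R(m)=\zeta(m/R)$. Since $|\zeta_R(m)|\le C|m|/R$, equation 14 gives
$$R^{2-d}\int\zeta_R\,\mathcal LJ\,dm\to0.$$

Translation and integration by parts give $\int\zeta_R\,\mathcal LJ=-\int J\,\mathcal L\zeta_R$. The difference $A[\zeta_R]-\frac13(u\cdot\nabla)^3\zeta_R$ is at most $C|u|^4R^{-4}$ in size, and vanishes for $|m|>CR+|u|$. Therefore
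$$R^{2-d}\int J\,\mathcal L\zeta_R\,dm=\int\frac{J(Rx)}R\,M\zeta(x)\,dx+O(1/R).$$
It follows that $\int J_\infty M\zeta=0$.

Put $W(x)=J_\infty(x)+J_\infty(-x)$. For odd $\zeta$ the function $M\zeta$ is even, so $\int W\,M\zeta=0$. For even $\zeta$ this integral vanishes by parity. Thus $MW=0$ as a distribution.

The first quantity in equation 13 is positive, so the symbol of $M$ has no real zero except the origin. The Fourier transform of $W$ is therefore supported at the origin, and $W$ is a polynomial. It is even and positively homogeneous of degree one, so $W=0$.

The two bounds in equation 9 now coincide. So $J(x+v)-J(x)$ does not depend on $x$, and $J$ is affine. ∎

### 4.6. Proof of Theorem 1

Let $f$ be appropriate for modal estimation. By Lemma 1, $V$ is convex and satisfies equation 2. It suffices to show that $V$ is quadratic.

**Case (a).** A linear change of variables gives $V(x)=\frac12|x|^2+J(x)$ with $J$ convex and Lipschitz. Equation 2 becomes equation 8 with $\beta=e^{-|u|^2/2}Df$. By Proposition 5, $J$ is affine.

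**Case (c).** This is Proposition 4 with $\nu=df$ on $(0,\infty)$.

**Case (d).** In the given basis $V(x)=\sum V_i(x_i)$. Fix all coordinates of $m$ and $p$ except the first. Put
$$F(z)=\int f(z,u')\exp\Big(-\sum_{i>1}D_{V_i}(u_i)\Big)\,du'.$$
Since $f$ is a nondecreasing function of $|u|$, the function $F$ is even and nondecreasing in $|z|$. It grows at most exponentially. It is nonconstant on $(0,\infty)$, because the weight is positive and $\partial_1f\ne0$.

The first component of equation 2 is equation 4 for $V_1$ with $\nu=dF$. By Proposition 4, $V_1$ is quadratic. The same argument applies to each $V_i$.

**Case (b).** By case (c), assume $n\ge2$. Change variables so that $V(x)=\frac12|x|^2+\sum\varphi_i(w_i\cdot x)$. Merge terms so that the $w_i$ are nonzero and pairwise nonparallel.

Choose $v\perp w_1$ with $w_i\cdot v\ne0$ for all $i\ne1$. Because $\varphi_i''\to0$, the functions $V(x+kv)$ minus suitable affine functions converge locally uniformly to
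$$\tilde V(x)=\tfrac12|x|^2+\varphi_1(w_1\cdot x).$$

This limit is convex and superlinear. So for every $K$ there is a radius $R$ with $D_{\tilde V}(u)>K|u|$ on $|u|=R$. By equation 3 and convexity, the approximating functions $D$ eventually satisfy the same bound for all $|u|\ge R$. This gives domination, so $\tilde V$ satisfies equation 2.

Take the component of that equation along $e=w_1/|w_1|$. By Lemma 2, it is equation 4 for $U(z)=\frac12z^2+\varphi_1(|w_1|z)$ with $\nu=df_e$. Since $U(z)\ge z^2/4-C$, Proposition 4 shows that $\varphi_1$ is a polynomial of degree at most two. The same holds for each $\varphi_i$. ∎

As an example, consider total variation restoration of a digital image under an injective blur. The costs $|u|^2$, $|u|$ and $\sum|u_i|$ show that the restored image differs from the posterior mean, the geometric median and the pixelwise median, each on a set of data of positive measure. The cost $\sum1\{|u_i|>\varepsilon\}$ shows that for no $\varepsilon>0$ does it always minimize the expected number of badly restored pixels.

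### 4.7. Two Assumptions Cannot Be Dropped

*Injectivity.* Let $\pi(x_1,x_2)=e^{-x_1^2-|x_2|}$, and observe only $x_1$. Every posterior is log-concave and symmetric about its mode. So every symmetric cost is appropriate [Anderson55].

*Unique modes when the cost is not convex.* Let $H=\Gamma=1$ and $V(x)=(|x|-3)^2$, which corresponds to $\pi(x)\propto e^{-x^2/2+6|x|}$. Let $f(u)=1\{|u|>1\}$.

For $\theta\ge0$, scale the posterior to have maximum 1. The window of length 2 centered at the mode $3+\theta/2$ has mass $I=\int_{-1}^1e^{-u^2}du$. On each half-line the posterior is a Gaussian of the same width and of height at most 1, so a window inside a half-line has mass at most $I$. A window containing 0 has mass at most $2/e<I$. The case $\theta<0$ is symmetric. So $f$ is appropriate although $\pi$ is not Gaussian.

## 5. Mean Estimation

The argument for the mode rests on the inequality $t-\sin t>0$ for $t>0$. The corresponding multiplier for the mean can vanish, and non-Gaussian solutions then branch off. The idea of a periodic factor in the prior comes from [Barnes23], where it is used to make $L^p$ estimators linear.

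I use the following theorem of Crandall and Rabinowitz [Crandall71]. Let $X,Y$ be Banach spaces, and let $F:\mathbb R\times X\to Y$ be $C^2$ near $(\xi_*,0)$ with $F(\xi,0)=0$. Suppose that $D_BF(\xi_*,0)$ has kernel spanned by $B_0\ne0$ and range of codimension one. Suppose also that $\partial_\xi D_BF(\xi_*,0)B_0$ lies outside that range. Then $F$ has zeros $(\xi,B)$ with $B\ne0$ arbitrarily near $(\xi_*,0)$.

*Proof of Theorem 2.* Let $X$ be the space of even, mean zero, $2\pi$-periodic $C^2$ functions. Let $Y$ be the space of odd $2\pi$-periodic $C^7$ functions. For $\xi>0$ and small $B\in X$, take
$$\pi(x)\propto\big(1+B(\xi x)\big)e^{-x^2/4}.$$
The posterior is proportional to $(1+B(\xi x))e^{\theta x-x^2/2}$, with $\theta=y/2$.

Put $g_1(u)=u$ and $g_2(u)=u^3|u|$, and define
$$K_j(\xi,B;z,\eta)=\int g_j(u)\,e^{\eta u-u^2/2}\big(1+B(z+\xi u)\big)\,du.$$
Set $z=\xi m$ and $\eta=\theta-m$. Then $m$ is the posterior mean exactly when $K_1=0$. By convexity, $m$ minimizes the expected value of $|s-x|^5$ exactly when $K_2=0$.

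**Smoothness.** Substitute $v=\xi u$. Each kernel, and each of its derivatives in $(\xi,\eta)$, is $v$ or $v^3|v|$ times a smooth rapidly decreasing function. Its first five derivatives in $v$ are therefore finite measures. So five derivatives in $z$ can be placed on the kernel and two more on $B$. Also $K_j$ is affine in $B$ and odd in $(z,\eta)$. Hence substituting a function $\eta(z)$ defines smooth maps $(0,\infty)\times X\times Y\to Y$.

At $B=0$ and $\eta=0$ we have $K_1=0$ and $\partial_\eta K_1=\sqrt{2\pi}$. The implicit function theorem solves $K_1=0$ for a smooth $\eta(\xi,B)\in Y$ with $\eta(\xi,0)=0$. Let $F(\xi,B)\in Y$ be the result of inserting this into $K_2$. Then $F(\xi,0)=0$.

**Linearization.** Let $Z$ be standard normal and $\kappa=E|Z|^5$. Then
$$D_BF(\xi,0)B(z)=\int\big(u^3|u|-\kappa u\big)e^{-u^2/2}B(z+\xi u)\,du.$$
The operator $d^5/dz^5$ maps $Y$ isomorphically onto $X$. Its composition with $D_BF(\xi,0)$ is $-48\xi^{-5}$ times the identity plus convolution with an integrable kernel. The convolution is compact on $X$, so $D_BF(\xi,0)$ is Fredholm of index zero.

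It sends $\cos kz$ to $-\sqrt{2\pi}\,\Psi(k\xi)\sin kz$, where
$$\Psi(t)=E\big[(Z^3|Z|-\kappa Z)\sin tZ\big].$$
Expanding the sine gives $E[Z^3|Z|\sin tZ]=\kappa t\;{}_1F_1(3;\frac32;-t^2/2)$. Kummer's transformation, together with $E[Z\sin tZ]=te^{-t^2/2}$, then gives
$$\Psi(t)=\kappa te^{-t^2/2}\sum_{j\ge1}\frac{(-3/2)_j}{(3/2)_j\,j!}\Big(\frac{t^2}2\Big)^j,$$
where $(a)_j$ is the rising factorial.

The first coefficient is $-1$ and all later ones are positive. So $\Psi$ has exactly one positive zero $\xi_*$, and this zero is simple.

**Bifurcation.** At $\xi_*$ the kernel is spanned by $\cos z$. Since the index is zero, the range consists of the functions whose $\sin z$ coefficient vanishes. Finally,
$$\partial_\xi D_BF(\xi_*,0)\cos z=-\sqrt{2\pi}\,\Psi'(\xi_*)\sin z$$
lies outside the range. So $F(\xi,B)=0$ has solutions with $\xi$ near $\xi_*$ and $B\ne0$ arbitrarily small in $C^2$.

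For such a solution $\pi$ is positive and log-concave. It is not Gaussian, because its periodic factor is nonconstant. As $m$ ranges over $\mathbb R$, so does $\theta=m+\eta(\xi m)$. At each such $\theta$, the point $m$ is both the posterior mean and the minimizer of the fifth power cost. ∎

## 6. Conclusions

Restricting attention to the posteriors of one model does not supply a symmetric cost for modal estimation. Under the assumptions of Theorem 1, either the prior is Gaussian and every symmetric cost is appropriate, or it is not and none is. Mean estimation behaves differently, since a non-Gaussian prior can make it optimal for a second power of the error.

I have not proved Theorem 1 for arbitrary priors in two or more dimensions. The proof of case (a) uses the Lipschitz bound both to reduce the dimension and to obtain equation 11. The theorem also gives no lower bound on the size of the extra cost.
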